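\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\avb}{\mathsf{avb}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\susp}{\mathsf{Susp}}
\newcommand{\pay}{\mathsf{Payoff}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\swdp}{\mathsf{SWDP}}
\newcommand{\podp}{\mathsf{PODP}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\expspace}{\mathsf{EXPSPACE}}
\newcommand{\tend}{\mathord{\dashv}}

\title{The Complexity of Pareto Optimal Pure Equilibria\\ in Discounted-Sum Games}
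\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite deterministic concurrent games with discounted-sum payoffs, and ask whether some pure strategy Nash equilibrium is Pareto optimal among all plays. We classify this problem for every fixed rational discount factor $\lambda\in(0,1)$ shared by the agents. If $1/\lambda$ is not an integer, the problem is $\Sigma^1_1$-complete, and hence highly undecidable, already for turn-based games with three agents. If $1/\lambda$ is an integer and weights are written in binary, it is $\expspace$-complete, already for turn-based games with two agents. In contrast, the constrained existence and social welfare problems with non-strict thresholds are always co-recursively enumerable, and are in $\pspace$ for turn-based games when $1/\lambda$ is an integer. Thus, for every rational discount factor, Pareto optimality is unconditionally harder than both problems in turn-based games.
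\end{abstract}

\section{Introduction}

Games on finite graphs model systems whose components act independently and pursue their own goals. Synthesis for such a system amounts to finding a stable strategy profile, usually a Nash equilibrium (NE). Stability says little about quality, so it is natural to look for equilibria that are also efficient. Brihaye \emph{et al.}~\cite{BBGT} call these \emph{relevant} equilibria.

Bhaduri~\cite{Bhaduri} compares three problems about pure equilibria of concurrent games with $\omega$-regular objectives. The Constrained NE Existence Problem bounds the payoff of each agent. The Social Welfare Decision Problem ($\swdp$) bounds their sum. The Pareto Optimal Decision Problem ($\podp$) asks for an equilibrium whose payoff is not dominated by that of any play. For the objectives considered there, all three problems are in $\pspace$. The upper bounds stated for $\podp$ are often higher than for the other two, but no lower bound separates the problems. That paper ends by proposing an extension to quantitative objectives, including discounted sums.

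In this paper we determine how far that extension can go for $\podp$ with discounted sums. The answer depends only on whether the inverse of the discount factor $\lambda$ is an integer. If it is, the problem is $\expspace$-complete. For every other rational $\lambda$, it is complete for the analytical class $\Sigma^1_1$. The lower bounds need neither concurrency nor randomisation, and hold for two and three agents, respectively. In the second case there is even a game that has Pareto optimal equilibria, none of which has a computable outcome. So the lasso-shaped witnesses used in the $\omega$-regular setting have no counterpart.

Table~\ref{tab:results} lists the results. The upper bounds in its middle column are proved by standard methods. We include them because they show that, with discounted payoffs, Pareto optimality is provably the hardest of the three requirements.

\begin{table}[ht]
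\centering
\begin{tabular}{|l||l|l|}
\hline
\textbf{Discount factor} & \textbf{Constrained NE, $\swdp$} & \textbf{Pareto Optimality ($\podp$)}\\
\hline
$1/\lambda\in\N$ & in $\pspace$ (turn-based) & $\expspace$-c, hard for 2 agents\\
\hline
$1/\lambda\in\Q\setminus\N$ & in $\Pi^0_1$ & $\Sigma^1_1$-c, hard for 3 agents\\
\hline
\end{tabular}
\caption{Pure equilibria for a fixed common discount factor and binary weights. Both lower bounds hold for turn-based games.}
\label{tab:results}
\end{table}

In both reductions an equilibrium writes an infinite word, and a dominating play exposes an error in it. The main difficulty is to make the word describe unbounded counters. In a non-integral rational base, a nonzero string of digits can have an arbitrarily small value, but only if it is long enough. We use this to force certain distances in the word to belong to a rapidly growing sequence. Sums of two such distances determine their terms, and this lets us copy a counter.

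\subsection{Related Work}

Bouyer \emph{et al.}~\cite{BBMU} developed the algorithmic theory of pure equilibria in concurrent games, and we use their notion of a suspect. The problem $\podp$ comes from~\cite{BBGT}, where it is shown to be $\mathsf{NP}$-hard and in $\Sigma^p_2$ for Nash equilibria of turn-based reachability games. We know of no published bounds for it with discounted payoffs.

The closest work on discounted games is by Brice, Raskin and van den Bogaard~\cite{BRB}. They show that rational verification in turn-based games is recursively enumerable and at least as hard as the target discounted-sum problem of Boker, Henzinger and Otop~\cite{BHO}. The latter problem is still reported as open~\cite{BGRRV}, and our results do not settle it. Boker and Hefetz~\cite{BH} prove that containment of discounted-sum automata is undecidable. Their counters are simulated by varying the discount factor from one transition to another, which is not possible in our setting. See~\cite{Boker} for automata with a single factor.

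When $1/\lambda$ is an integer, discounted sums can be compared by finite automata~\cite{BHe,BCV}. Bruy\`ere \emph{et al.}~\cite{BFGR} recognise the NE outcomes of turn-based games with automatic preferences by alternating automata. They use this to decide, in exponential space, a variant of $\podp$ in which an equilibrium is compared only with other equilibria. Our $\expspace$ upper bound combines these ideas with suspects.

The method of guessing an error in an encoded computation is classical~\cite{MS,AD}. So is the pigeonhole argument that produces small values in non-integral bases; see, for instance,~\cite{EK}.

\section{Preliminaries}

\subsection{Notation}

A vector $x\in\mathbb{R}^n$ \emph{dominates} $y$ if $x\ge y$ componentwise and $x\neq y$. Given a base $B>1$ and integers $d_1,\dots,d_k$, we write
\[ [d_1\cdots d_k]=\sum_{t=1}^k d_tB^{k-t}, \qquad\text{so that}\qquad [d_1\cdots d_k]=B\,[d_1\cdots d_{k-1}]+d_k . \]
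The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. A set is in $\Sigma^1_1$ if it is defined by an existential quantifier over functions $\N\to\N$ followed by an arithmetical condition. Completeness refers to computable many-one reductions for $\Sigma^1_1$, and to polynomial-time ones for $\expspace$.

\subsection{Concurrent Game Structures}

We use the model of~\cite{BBMU,Bhaduri}. A \emph{concurrent game structure} has a finite set $\St$ of states, agents $\Agt=\{1,\dots,n\}$ and a finite set $\Act$ of actions. At state $r$, each agent $i$ picks an action from a nonempty set $\avb(r,i)$. The resulting \emph{move} $\bar a$ leads to the state $\tr(r,\bar a)$. The function $\tr$ is given as a table. The structure is \emph{turn-based} if at each state at most one agent, its \emph{owner}, has a choice.

A \emph{play} $\rho=\rho[0]\rho[1]\cdots$ is an infinite sequence of states linked by moves, and a \emph{history} is a nonempty finite prefix of a play. A (pure) \emph{strategy} maps each history to an available action. A \emph{profile} consists of one strategy per agent, and determines one play from each state, its \emph{outcome}. The set $\susp((r,r'),\bar a)$ consists of the agents who can make the next state $r'$ when the current state is $r$ and all others act as in $\bar a$.

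\subsection{Discounted-Sum Games and Solution Concepts}

Fix a rational $\lambda\in(0,1)$. A \emph{game} is a concurrent game structure with a weight function $w_i:\St\to\Z$ for each agent, written in binary. Agent $i$ wants to maximise
\[ \pay_i(\rho)=\sum_{t\ge0}\lambda^t\,w_i(\rho[t]), \]
and $\pay(\rho)$ is the vector of these numbers. A profile is a \emph{Nash equilibrium} from $s$ if no agent can increase her payoff from $s$ by changing only her own strategy. A play from $s$ is \emph{Pareto optimal} if its payoff is not dominated by the payoff of any play from $s$.

\subsection{Rational Synthesis Problems}

Each problem below takes a game and an initial state $s$ as input. The factor $\lambda$ is fixed.

\begin{prob}[Constrained NE Existence]
Given also $\mathbf v,\mathbf u\in\Q^n$, is there an NE from $s$ whose outcome $\pi$ satisfies $\mathbf v\le\pay(\pi)\le\mathbf u$?
\end{prob}

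\begin{prob}[$\swdp$]
Given also $v\in\Q$, is there an NE from $s$ whose outcome $\pi$ satisfies $\sum_i\pay_i(\pi)\ge v$?
\end{prob}

\begin{prob}[$\podp$]
Is there an NE from $s$ whose outcome is Pareto optimal?
\end{prob}

\subsection{The Covering Game}

Both lower bounds use the following construction. Let $m\ge3$ and $B=\lambda^{-m}$. The \emph{value} of a bounded sequence $z=z_1z_2\cdots$ of vectors is $\sum_{t\ge1}B^{-t}z_t$. A \emph{covering instance} of dimension $n\ge2$ has two parts.
\begin{itemize}
\item A finite nonempty set $Z\subset\Q^n$, contained in a hyperplane $\nu\cdot x=0$ with all $\nu_i>0$. Note that no point of this hyperplane dominates another.
\item A finite directed multigraph $\cC$ with an initial vertex, no dead ends, and edge labels in $\Q^n$.
\end{itemize}
A sequence in $Z^\omega$ is \emph{covered} if its value is dominated by the value of the label sequence of some infinite path of $\cC$ from the initial vertex.

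\begin{lem}\label{lem:cover}
From a covering instance one can build a turn-based game with $n$ agents, in time polynomial in $m$ and the size of the instance, with the following property. Each $z\in Z^\omega$ is spelled by a unique play, called its \emph{main play}, and the Pareto optimal NE outcomes are exactly the main plays of the sequences that are not covered.
\end{lem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,
 one/.style={draw,circle,minimum size=8mm},
 two/.style={draw,rectangle,minimum size=7mm}]
\node[two] (s) at (0,0) {$s$};
\node[one] (s1) at (1.8,0.8) {$s_1$};
\node[one] (s2) at (1.8,-0.8) {$s_2$};
\node (top) at (3.8,1.3) {$\top$};
\node (C) at (3.8,0.3) {$\cC$};
\node[one] (s3) at (3.8,-0.8) {$s_3$};
\node[two] (z) at (5.8,-0.8) {$s_x$};
\node (bot) at (7.4,-0.8) {$\bot$};
\draw (s) edge (s1) (s) edge (s2) (s1) edge (top) (s1) edge (C)
 (s2) edge (s3) (s3) edge (z) (z) edge (bot)
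 (z) edge[dashed,bend left=45] (s3);
\end{tikzpicture}
\caption{The covering game. Agent 1 owns the circles and agent 2 the squares. There is a state $s_x$ for each $x\in Z$. The dashed arrow passes through $m-2$ states.}
\label{fig:cover}
\end{figure}

\begin{proof}
Scale all vectors to integers, let $W\ge1$ bound their entries in absolute value, and put $U=W/(1-\lambda)$. Choose an integer $J$ with $\lambda^2J>2W$ and put $V=J/(1-\lambda)$. Then $\lambda^2V>2U$.

The game is shown in Figure~\ref{fig:cover}. The state $s_x$ has weight vector $x$. Agent 1 owns the vertices of $\cC$, which is entered at its initial vertex. Each edge of $\cC$ is replaced by a path with $m-1$ inner states, the first of which has the label of the edge as its weight vector. The states $\top$ and $\bot$ are absorbing, with weight vectors $(J,-J,\dots,-J)$ and $(-J,\dots,-J)$. All other weights are $0$.

The main play of $z$ visits $s_{z_1},s_{z_2},\dots$ in this order. Its payoff is $\lambda^{3-m}$ times the value of $z$. Likewise, a play that enters $\cC$ has $\lambda^{3-m}$ times the value of its label sequence. Every discounted sum along a suffix that avoids $\top$ and $\bot$ lies in $[-U,U]$.

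\emph{Every main play is an NE outcome.} Let both agents follow it. Let agent 1 choose $\top$ at $s_1$, and let agent 2 move to $\bot$ as soon as agent 1 chooses a wrong vector. If agent 1 deviates at $s_3$, her discounted sum from that point is at most $W-\lambda^2V<-U$. If agent 2 deviates at $s$, she gets $-\lambda^2V<-U$. If she deviates to $\bot$, her sum from the next state is $-V<-U$. No other agent has a choice.

\emph{No other play is a Pareto optimal NE outcome.} On a play that enters $\cC$, agent 1 gains by choosing $\top$ instead. On the play that enters $\top$, agent 2 gains by moving to $s_2$ and never to $\bot$. A play that enters $\bot$ is dominated by a main play that agrees with it until then.

Finally, no main play dominates another, since their payoffs lie in the hyperplane. By transitivity, no play entering $\bot$ dominates a main play. The play entering $\top$ does not either, since it is worse for agent 2. So a main play is dominated exactly when its sequence is covered.
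\end{proof}

\begin{rem}
The state $s$ is never revisited. Giving it large positive weights therefore extends our lower bounds to the variant of $\podp$ that compares with plays from all states.
\end{rem}

\section{Relevant Equilibria for Discounted-Sum Concurrent Games}

The lemmas of this section together prove the following result.

\begin{theorem}\label{thm:main}
Let $\lambda\in(0,1)$ be rational.
\begin{enumerate}
\item If $1/\lambda$ is an integer, then $\podp$ is $\expspace$-complete. It is $\expspace$-hard for turn-based games with two agents.
\item If $1/\lambda$ is not an integer, then $\podp$ is $\Sigma^1_1$-complete. It is $\Sigma^1_1$-hard for turn-based games with three agents.
\end{enumerate}
The upper bounds hold for concurrent games with any number of agents.
\end{theorem}

With one agent the answer is always yes, since an optimal play exists by compactness. So the number of agents in the first part cannot be lowered.

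\subsection{Games with Integral Inverse Discount Factor}

In this subsection $\lambda=1/q$ for an integer $q\ge2$.

\paragraph{Social Welfare Problem}

\begin{lem}\label{lem:sw-int}
For turn-based games, $\swdp$ and Constrained NE Existence are in $\pspace$.
\end{lem}

\begin{proof}
Let $\val_i(r)$ be the payoff that agent $i$ can secure from $r$ against all the others. Both sides have optimal positional strategies~\cite{ZP}. Hence these values are rationals of polynomial size, computable in polynomial space. A play is an NE outcome if and only if each of its suffixes, starting in $r$ say, gives each agent $i$ at least $\val_i(r)$ (cf.~\cite{BRB}). This is necessary because $i$ can switch to an optimal strategy. It is sufficient because the others can punish the first agent to deviate.

Scale weights, values and thresholds to integers. Every requirement now says that the discounted sum of a function $u\in\{w_i,-w_i,\sum_jw_j\}$, from some position on, is at least an integer $x$. If the state at that position is $r$, this is equivalent to the bound $q(x-u(r))$ from the next position on.

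We guess the play one state at a time, keeping only the largest pending bound for each $u$. Let $U'$ bound all these discounted sums in absolute value. We drop bounds below $-U'$ and reject if a bound exceeds $U'$. The amount by which a bound is violated is multiplied by $q$ at each step, so a play meets all requirements exactly when it is never rejected. Configurations have polynomial size, so the existence of such a play is decidable in polynomial space.
\end{proof}

\paragraph{Pareto Optimal Decision Problem}

For the lower bound we use large weights to give a finite automaton a memory of $L$ bits. Let $\Sigma=\{0,\dots,\kappa-1\}$ and $L\ge1$, and let $\mathcal A$ be a nondeterministic finite automaton over $\Sigma\times\{0,1\}^2$. We say that $\mathcal A$ \emph{refutes} $\alpha\in\Sigma^\omega$ if it accepts a nonempty word $(\alpha_1,a_1,b_1)\cdots(\alpha_k,a_k,b_k)$ such that
\begin{equation}\label{eq:delay}
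a_t=b_{t+L}\qquad\text{for } 1-L\le t\le k,
\end{equation}
where $a_t=b_t=0$ for $t\notin\{1,\dots,k\}$. Thus a bit written as $a_t$ is read back $L$ steps later.

\begin{lem}\label{lem:delay}
In time polynomial in $L$, $\kappa$ and the size of $\mathcal A$, one can build a two-agent turn-based game that has a Pareto optimal NE if and only if some word is not refuted by $\mathcal A$.
\end{lem}

\begin{proof}
Take the least $m\ge3$ with $B=q^m\ge4\kappa$, and let $Z=\{(j,-j):j\in\Sigma\}$. The word $\alpha$ then has value $(Y,-Y)$, where $Y=\sum_t\alpha_tB^{-t}$.

The vertices of $\cC$ are the states of $\mathcal A$ and a sink, with the same initial state as $\mathcal A$. Every vertex has an edge labelled $(0,0)$ to the sink. For a transition from $r$ to $r'$ on $(j,a,b)$, put $e=j+\kappa(a-B^Lb)$ and add an edge from $r$ to $r'$ labelled $(e,-e)$. If $r'$ is final, also add a \emph{bonus} edge from $r$ to the sink labelled $(e+\frac12,-e+\frac12)$.

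A path without a bonus edge has its value on the line $x_1+x_2=0$ and covers nothing. A path with a bonus edge at step $k$ is an accepting run on some word $(\alpha'_t,a_t,b_t)_{1\le t\le k}$. Put $X=\sum_{t\le k}e_tB^{-t}$. The path has value $(X+\frac12B^{-k},-X+\frac12B^{-k})$, so it covers $\alpha$ if and only if $|X-Y|\le\frac12B^{-k}$. With $\alpha_t=\alpha'_t=0$ for $t\le0$, we have
\[ B^k(X-Y)=\sum_{t=1-L}^{k}c_tB^{k-t}-\eta,\qquad c_t=(\alpha'_t-\alpha_t)+\kappa(a_t-b_{t+L}), \]
where $0\le\eta\le\frac{\kappa-1}{B-1}\le\frac14$. The sum is an integer, so the path covers $\alpha$ exactly when the sum is $0$. As $|c_t|<B$, this means that every $c_t$ is $0$. As $|\alpha'_t-\alpha_t|<\kappa$, this in turn means that $\alpha'$ is a prefix of $\alpha$ and \eqref{eq:delay} holds. So the covered words are the refuted ones, and Lemma~\ref{lem:cover} applies.
\end{proof}

\begin{lem}
$\podp$ is $\expspace$-hard for two-agent turn-based games.
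\end{lem}

\begin{proof}
Take a deterministic one-tape Turing machine that always halts and uses fewer than $2^L$ cells on input $x$, where $L\ge2$ is polynomial in $|x|$. Put $N=L2^L$. Write each configuration as a separator followed by $N-1$ cells, with the control state attached to the scanned cell, and repeat the halting configuration forever. The concatenation $\alpha$ of these rows is the unique word that begins with the initial row and satisfies
\[ \alpha_{t+N}=F(\alpha_{t-1},\alpha_t,\alpha_{t+1})\qquad(t\ge1). \]
Here $F$ is the local rule of the machine and $\alpha_0$ is a blank.

An automaton with polynomially many states can measure $N$ steps from any position. It writes zeros before that position. From then on it works in rounds of $L$ steps. In each round it reads a binary number from the $b$-bits, least significant bit first, and writes its successor modulo $2^L$ on the $a$-bits. It needs to store only the position within the round and a carry. Under \eqref{eq:delay}, round $j$ reads $j-1$, so the first overflow occurs after exactly $N$ steps.

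Let $\mathcal A$ guess and verify one of three errors: a wrong letter among the first $N$, a violation of $F$, or a letter containing the rejecting state. After finding the error, it writes zeros for $L$ more steps and accepts. Then some word is not refuted if and only if the machine accepts $x$. Apply Lemma~\ref{lem:delay}.
\end{proof}

\begin{lem}
$\podp$ is in $\expspace$.
\end{lem}

\begin{proof}
Let $W$ bound the weights in absolute value. For plays $\rho$ and $\pi$, define the integers
\[ g_i(t)=\sum_{k\le t}q^{t-k}\bigl(w_i(\rho[k])-w_i(\pi[k])\bigr). \]
The number $q^t(\pay_i(\rho)-\pay_i(\pi))$ differs from $g_i(t)$ by at most $2W$. Hence $\rho$ is strictly better than $\pi$ for $i$ if and only if $g_i(t)>2W$ for some $t$, and symmetrically for strictly worse. A deterministic \emph{comparator} stores each $g_i(t)$ while it lies in $[-2W,2W]$, and then replaces it by the permanent verdict \emph{better} or \emph{worse}. It has at most $(4W+3)^n$ states.

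We describe two alternating B\"uchi automata that read a sequence $\pi$ starting in $s$.

The first accepts the NE outcomes. It builds a history $h$ from $s$, in step with $\pi$. It stores the last state $r$ of $h$, the state of the comparator, a flag saying whether $h$ is a prefix of $\pi$, and a set $S$ of agents, initially $\Agt$. It existentially chooses a move $\bar a$ at $r$. If the flag is set, $\tr(r,\bar a)$ must be the next letter of $\pi$. It then universally chooses $r'$ such that $S\cap\susp((r,r'),\bar a)\ne\emptyset$, appends $r'$ to $h$, and replaces $S$ by this intersection. It rejects if an agent in $S$ has the verdict \emph{better}. All infinite branches are accepting.

The nodes of a run are histories, so an accepting run defines a profile, which we extend arbitrarily to other histories. Its outcome is $\pi$. A deviation by $i$ follows a branch on which $i$ stays in $S$, so it is not profitable. Conversely, the moves of an NE with outcome $\pi$ form an accepting run. Indeed, an agent in $S$ can produce the current history by deviating, and if her verdict were \emph{better}, every continuation would be profitable.

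The second automaton universally chooses a play $\rho$ from $s$ and runs the comparator. A state is accepting if some verdict is \emph{worse} or no verdict is \emph{better}. Since verdicts are permanent, it accepts $\pi$ exactly when no $\rho$ dominates $\pi$.

The conjunction of the two automata has exponential size. Nonemptiness of alternating B\"uchi automata is in $\pspace$, by the construction of~\cite{MH}.
\end{proof}

\subsection{Games with Non-integral Inverse Discount Factor}

In this subsection $\lambda=p/q$ in lowest terms, with $p\ge2$.

\paragraph{Social Welfare Problem}

The following bound holds for every rational discount factor. It is the concurrent analogue of the enumerability result in~\cite{BRB}.

\begin{lem}\label{lem:sw-gen}
$\swdp$ and Constrained NE Existence are in $\Pi^0_1$.
\end{lem}

\begin{proof}
If $W$ bounds the weights in absolute value, the first $t$ states of a play determine each payoff up to an error of $\lambda^tW/(1-\lambda)$. So every strict inequality between payoffs, or between a payoff or the welfare and a threshold, is certified by finite prefixes. A profile fails to be a solution only if a threshold is violated or a deviation is profitable. Either failure is therefore certified by the restriction of the profile to histories of some bounded length. By K\"onig's lemma, there is no solution if and only if, for some $t$, each of the finitely many restrictions to length $t$ contains such a certificate. This condition is recursively enumerable.
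\end{proof}

\paragraph{Pareto Optimal Decision Problem}

The lower bound is proved in three steps. We first show that three agents can simulate a finite automaton with one real register. We then use such automata to control distances in a word. Finally, we use these distances to store counters.

A \emph{monitor} over $\Sigma=\{0,\dots,\kappa-1\}$ is a nondeterministic finite automaton in which each transition carries a letter and an integer \emph{digit}. Each final state carries an interval $[a,b]$ with rational endpoints $a<b$. After a run with digits $d_1,\dots,d_k$, the \emph{register} holds $[d_1\cdots d_k]$, in base $B=\lambda^{-m}$. A word $\alpha\in\Sigma^\omega$ \emph{raises an alarm} if some run on a nonempty prefix of $\alpha$ ends in a final state with the register in the interval of that state. Monitors can be combined by disjoint union. We assume that there is one initial state, with no incoming transitions.

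\begin{lem}\label{lem:monitor}
Let $m\ge3$, $B\ge2\kappa$ and $R\subsetneq\Sigma$. From a monitor one can compute a three-agent turn-based game whose Pareto optimal NE outcomes are exactly the main plays of the words that raise no alarm and have infinitely many letters in $R$.
\end{lem}

\begin{proof}
Let $M$ be an integer larger than the length of every interval of the monitor. Represent the letter $j$ by $x_j=(Mj,Mj,-j)$. These vectors form the set $Z$, and lie in the hyperplane with normal $(1,1,2M)$. The word $\alpha$ has value $(MY,MY,-Y)$, where $Y=\sum_t\alpha_tB^{-t}$. If another word $\alpha'$, with sum $Y'$, first differs from $\alpha$ at position $t$, then
\begin{equation}\label{eq:sep}
|Y-Y'|\ \ge\ B^{-t}\Bigl(1-\frac{\kappa-1}{B-1}\Bigr)\ \ge\ \tfrac12B^{-t}.
\end{equation}

The vertices of $\cC$ are the states of the monitor and three new vertices \emph{free}, \emph{wait} and \emph{late}. The initial vertex is the initial state. For each letter $j$ there are the following edges.
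\begin{itemize}
\item A transition from $r$ to $r'$ with letter $j$ and digit $d$ gives an edge from $r$ to $r'$ labelled $x_j+(d,-d,0)$. If $r'$ is final with interval $[a,b]$, it also gives an \emph{alarm edge} from $r$ to \emph{free} labelled $x_j+(d-a,b-d,0)$.
\item Edges labelled $x_j$ lead from every state of the monitor, and from \emph{free}, to \emph{free}. They also lead from the initial state, and from \emph{wait}, to \emph{wait}.
\item An edge labelled $x_j+(1,0,0)$ leads from \emph{wait} to \emph{late}. If $j\notin R$, then \emph{late} has a loop labelled $x_j$.
\end{itemize}
Each path spells a word $\alpha'$, with sum $Y'$. A path that takes no alarm edge and never enters \emph{late} has its value in the hyperplane, and covers nothing.

A path that enters \emph{late} at step $k$ has value $(MY'+B^{-k},MY',-Y')$. It covers $\alpha$ if and only if $Y'=Y$, that is, $\alpha'=\alpha$. So these paths cover exactly the words with finitely many letters in $R$.

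A path that takes an alarm edge at step $k$, with register $y$ and interval $[a,b]$, has value
\[ \bigl(MY'+(y-a)B^{-k},\ MY'+(b-y)B^{-k},\ -Y'\bigr). \]
If $\alpha'=\alpha$ and $y\in[a,b]$, it covers $\alpha$, because $a<b$. Conversely, suppose that it covers $\alpha$, and put $\theta=M(Y-Y')B^k$. The three coordinates give $y-a\ge\theta$, $b-y\ge\theta$ and $\theta\ge0$. Hence $y\in[a,b]$ and $2\theta\le b-a<M$. So $|Y-Y'|<\frac12B^{-k}$, and by \eqref{eq:sep} the two words agree on their first $k$ letters. Thus these paths cover exactly the words that raise an alarm. Apply Lemma~\ref{lem:cover}.
\end{proof}

The condition $B\ge2\kappa$ is a real restriction. We shall need digits of size about $B$, so they cannot be letters of the word. We will write only their residues modulo $8$, and show that the monitor can recover the rest.

Assume from now on that $m\ge3$ and $B\ge9$. Write $B=Q/P$ with $P=p^m\ge8$ and $Q=q^m$, and put $D=\lfloor2B\rfloor$. A \emph{digit string} is a finite word over $\{-D,\dots,D\}$. It is \emph{nonzero} if one of its digits is.

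\begin{lem}\label{lem:digits}
\begin{enumerate}
\item If a digit string $d$ satisfies $|[d]|\le3$, then so does every prefix of $d$.
\item A nonzero digit string $d$ of length $k$ satisfies $|[d]|\ge P^{1-k}$.
\item For every $\varepsilon>0$, some nonzero digit string $d$ satisfies $|[d]|\le\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Deleting the last digit leaves a value of modulus at most $(3+2B)/B\le3$.

(2) The number $P^{k-1}[d]$ is an integer, so it suffices to show $[d]\ne0$. We may delete leading zeros. If $[d]=0$, then $0<|d_1|\le3$ by (1). But $P^{k-1}[d]\equiv d_1Q^{k-1}\not\equiv0\pmod P$, since $P$ and $Q$ are coprime and $P>3$.

(3) There are more than $(2B)^k$ strings in $\{0,\dots,D\}^k$, and their values lie in $[0,3B^k]$. For large $k$, two of the values are within $\varepsilon$. Take the digitwise difference of the two strings.
\end{proof}

For $\ell\ge1$, let $f(\ell)$ be the least length of a nonzero digit string $d$ with $|[d]|\le B^{-\ell}$. It exists by (3). We call such a string of length $f(\ell)$ a \emph{witness} for $\ell$. By minimality and (1), the first digit of a witness is $\pm1$, $\pm2$ or $\pm3$. Also, a witness satisfies $|[d]|<B^{-\ell}$. Otherwise, appending $\ell-1$ zeros and one digit $\pm1$ would give the value $0$, contrary to (2).

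By (2) we also have $f(\ell)>\gamma\ell$, where $\gamma=\log B/\log P=\log(q/p)/\log p>0$. Fix an integer $K$ with $(1+\gamma)^K\ge2$, and define
\[ \ell_0=1,\qquad \ell_{r+1}=\ell_r+f(\ell_r),\qquad \delta_v=\ell_{Kv}. \]
Then
\begin{equation}\label{eq:sparse}
\delta_{v+1}\ge2\delta_v\qquad\text{for all } v\ge0 .
\end{equation}
This is all we need to know about the growth of $f$.

Let $\Gamma$ be the alphabet consisting of a blank, an end mark $\tend$, the residues $0,\dots,7$ and the underlined residues $\underline1,\dots,\underline7$. It does not depend on $m$. A \emph{block} is an underlined residue followed by any number of plain ones. A \emph{timer of height $r\ge0$} consists of $r$ blocks followed by $\tend$. A \emph{track} is an infinite concatenation of timers and blanks. The timers \emph{of} a track are all its factors that are timers, including the suffixes of longer ones.

A timer is \emph{genuine} if each of its blocks lists the residues modulo $8$ of a witness for $\ell$, where $\ell$ is the number of letters of the timer after that block. Building from right to left, we see that genuine timers of every height $r$ exist and have length $\ell_r$.

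\begin{lem}\label{lem:timer}
One can compute a monitor over $\Gamma$ with the following properties.
\begin{enumerate}
\item A track all of whose timers are genuine raises no alarm.
\item In a track that raises no alarm, every timer of height $r$ has length $\ell_r$.
\end{enumerate}
\end{lem}

\begin{proof}
The monitor uses the digit $0$ until it guesses the start of a block $h_1\cdots h_k$. Let $\ell$ be the number of letters after the block, up to and including the next $\tend$. The monitor performs one of three tests.
\begin{description}
\item[T1.] For some $t\le k$, it chooses digits $e_i\equiv h_i\pmod8$ for $i\le t$, with $|e_i|\le D$ for $i<t$ and $D<|e_t|\le4B+4$. It stops with the interval $[-4,4]$.
\item[T2.] It chooses a digit string $e_1\cdots e_k$ with $e_i\equiv h_i\pmod8$. It then uses the digit $0$ on the next $j$ letters, for some $1\le j\le\ell$. It stops with the interval $[1,4B]$ or $[-4B,-1]$.
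\item[T3.] It chooses any nonzero digit string $e_1\cdots e_k$ with $e_1=0$. It then uses the digit $0$ on the next $\ell$ letters. It stops with the interval $[-1,1]$.
\end{description}
The ends of the block and of the timer are visible in the input, so finitely many states suffice.

(1) Suppose the block lists the residues of a witness $d$ for $\ell$. All prefixes of $d$ have values in $[-3,3]$. Consider digits $e_i\equiv d_i\pmod8$ with $|e_i|\le4B+4$. At the first position where $e$ differs from $d$, the register has modulus at least $8-3=5$. It then keeps modulus at least $5$, because $5B-(4B+4)\ge5$.

In T1 we have $e_t\ne d_t$, so there is no alarm. In T2, if $e\ne d$, the final register has modulus at least $5B$. If $e=d$, it has modulus less than $B^{j-\ell}\le1$. An alarm in T3 would give a nonzero digit string of length $k-1$ whose value has modulus at most $B^{-\ell}$. This contradicts $k=f(\ell)$.

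(2) Fix a block. Put $y_0=0$, and successively choose $e_t\equiv h_t\pmod8$ so that $y_t=By_{t-1}+e_t$ lies in $[-4,4]$. Then $|e_t|\le4B+4$. The first $t$ with $|e_t|>D$ would raise an alarm in T1. So $e$ is a digit string, and it is nonzero because $h_1\not\equiv0\pmod 8$.

Suppose that $|y_k|B^\ell\ge1$. The least $j\ge1$ with $|y_k|B^j\ge1$ satisfies $j\le\ell$ and $|y_k|B^j\le4B$, and raises an alarm in T2. Hence $|[e]|<B^{-\ell}$, which gives $f(\ell)\le k$. If $f(\ell)<k$, a witness for $\ell$ padded with leading zeros raises an alarm in T3. So every block has length exactly $f(\ell)$, and the claim follows by induction on the height.
\end{proof}

We reduce from the recurrence problem for nondeterministic two-counter machines. Such a machine has finitely many locations, one of them initial, and a finite set $\Delta$ of transitions. A transition has a source location, a target location and an operation for each counter: increment, decrement a positive value, leave unchanged, or test for zero. A \emph{recurring computation} starts in the initial location with both counters at zero, and visits that location infinitely often. Deciding whether one exists is $\Sigma^1_1$-hard~\cite{AH}.

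\begin{lem}\label{lem:hard}
$\podp$ is $\Sigma^1_1$-hard for three-agent turn-based games.
\end{lem}

\begin{proof}
Given a machine, let a letter of $\Sigma$ consist of five symbols of $\Gamma$, a transition in $\Delta$, and a subset of the four marks $\mathit{in}_1,\mathit{out}_1,\mathit{in}_2,\mathit{out}_2$. The five symbols form a \emph{main track} and four tracks $T_{c,b}$, for counters $c\in\{1,2\}$ and bits $b\in\{0,1\}$. Since $\Sigma$ does not depend on $m$, we can now choose $m\ge3$ with $B\ge\max(9,2|\Sigma|)$.

Say that a timer has \emph{rank} $v$ if its height is $Kv$. We call a word a \emph{code} if it satisfies the following conditions.
\begin{enumerate}
\item The main track is an infinite concatenation of timers of integer rank. They occupy the intervals of positions $[a_k,a_{k+1})$ for $k\ge0$, called \emph{segments}.
\item All letters of segment $k$ carry the same transition $\tau_k$. The transitions $\tau_0,\tau_1,\dots$ form a path from the initial location.
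\item For each counter $c$, segment $k$ has exactly one position $i^c_k$ marked $\mathit{in}_c$ and exactly one position $o^c_k$ marked $\mathit{out}_c$. Neither is $a_k$. On $[i^c_k,a_{k+1})$ and $[o^c_k,a_{k+1})$, the main track shows timers of integer ranks $u^c_k$ and $v^c_k$. We have $u^c_0=0$, and the operation of $\tau_k$ on counter $c$ takes the value $u^c_k$ to $v^c_k$.
\item For all $c$ and $k$, the track $T_{c,\,k\bmod2}$ shows a timer of integer rank on $[o^c_k,i^c_{k+1})$. The four tracks are blank elsewhere.
\end{enumerate}
The interval in condition 4 lies within segments $k$ and $k+1$, so the intervals on any one track are disjoint.

These conditions can be checked segment by segment with finite memory. Heights are needed only modulo $K$, except in condition 3. There, rank $0$ means that the mark sits on $\tend$. The difference $u^c_k-v^c_k$ is given by the order of the two marks and the number of blocks between them, which need only be counted up to $K+1$. So some finite automaton stops on no code, and stops on every other word that has infinitely many end marks on the main track. We regard it as a monitor with all digits $0$ and interval $[-1,1]$.

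Take the union of this monitor with five copies of the monitor of Lemma~\ref{lem:timer}, one for each track. Let $R$ consist of the letters that have $\tend$ on the main track and a transition whose source is the initial location. By Lemma~\ref{lem:monitor}, it remains to show that a recurring computation exists if and only if some word raises no alarm and has infinitely many letters in $R$.

Suppose that there is such a word. It is a code, and by Lemma~\ref{lem:timer} each of its timers of rank $v$ has length $\delta_v$. Fix $c$ and $k$, and write $v=v^c_k$ and $u=u^c_{k+1}$. Let $y$ be the rank of segment $k+1$, and $z$ the rank of the timer on $[o^c_k,i^c_{k+1})$. Splitting the interval $[o^c_k,a_{k+2})$ first at $a_{k+1}$ and then at $i^c_{k+1}$ gives
\[ \delta_v+\delta_y=\delta_z+\delta_u . \]
Since $i^c_{k+1}>a_{k+1}$, we have $z>v$ and $y>u$. If $y>z$, then by \eqref{eq:sparse} the right side is at most $2\delta_{y-1}\le\delta_y$, which is impossible. Symmetrically, $z>y$ is impossible. So $y=z$, and therefore $u=v$. Thus each segment starts with the counter values that the previous one produced, and $\tau_0\tau_1\cdots$ is a computation. It is recurring by the choice of $R$.

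Conversely, take a recurring computation in which step $k$ uses $\tau_k$ and changes counter $c$ from $u^c_k$ to $v^c_k$. Choose $y_k$ larger than these four numbers, and let segment $k$ be a genuine timer of rank $y_k$. Place the marks at the starts of its suffixes of ranks $u^c_k$ and $v^c_k$. Since $u^c_{k+1}=v^c_k$, we have
\[ i^c_{k+1}-o^c_k=a_{k+2}-a_{k+1}=\delta_{y_{k+1}} . \]
So a genuine timer of rank $y_{k+1}$ fits exactly into $[o^c_k,i^c_{k+1})$. The result is a code all of whose timers are genuine. It raises no alarm and has infinitely many letters in $R$.
\end{proof}

\begin{lem}
$\podp$ is in $\Sigma^1_1$.
\end{lem}

\begin{proof}
Quantify existentially over a profile, with outcome $\pi$. As in Lemma~\ref{lem:sw-gen}, being an NE means that no finite certificate of a profitable deviation exists. This is an arithmetical property of the profile.

The play $\pi$ is Pareto optimal if and only if, for every agent $i$ and every $k\ge1$, each play $\rho$ from $s$ satisfies
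\[ \pay_i(\rho)<\pay_i(\pi)+1/k\quad\text{or}\quad \pay_j(\rho)<\pay_j(\pi)\ \text{ for some } j . \]
These inequalities are strict, so they are certified by prefixes. By K\"onig's lemma, the condition holds for all $\rho$ if and only if, for some $t$, it is certified by every history of length $t$ from $s$. So Pareto optimality is arithmetical too.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The lower bound also limits the form that equilibria can take.

\begin{cor}
For every rational $\lambda\in(0,1)$ with $1/\lambda\notin\N$, some three-agent turn-based game has a Pareto optimal NE, but has none with a hyperarithmetical outcome. In particular, none of its Pareto optimal equilibria is computable or has finite memory.
\end{cor}

\begin{proof}
In the games of Lemma~\ref{lem:hard}, being a Pareto optimal NE outcome is an arithmetical property of the play, uniformly in the machine, by Lemma~\ref{lem:monitor}. By Kleene's theorem on restricted quantification (see~\cite{Sacks}), the existence of a hyperarithmetical sequence with a given arithmetical property is a $\Pi^1_1$ condition. If every positive instance had a hyperarithmetical outcome of this kind, a $\Sigma^1_1$-hard set would therefore be in $\Pi^1_1$. This is impossible.
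\end{proof}

\section{Conclusion}

We have classified the existence of Pareto optimal pure Nash equilibria for every fixed rational discount factor. For turn-based games the problem is always strictly harder than constrained existence and social welfare. When $1/\lambda$ is an integer, this follows from Lemma~\ref{lem:sw-int} and the space hierarchy theorem. Otherwise, it follows from Lemma~\ref{lem:sw-gen} and the fact that $\Sigma^1_1$-hard sets are not arithmetical.

We leave open whether $\podp$ is decidable for two agents when $1/\lambda$ is not an integer. Our reduction uses one direction in payoff space to read the word and another to hold the register. Lemma~\ref{lem:delay} merges the two, but it depends on integer arithmetic. That lemma also depends on large weights, so the exact complexity for integral $1/\lambda$ and unary weights is a second question that we do not answer.

\end{document}
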